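# A Strict Hierarchy of Dimensions for Empirical Processes of Strong Mixing Sequences, and the Rate at Which It Collapses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\{Y_i,\ -\infty<i<\infty\}$ be a strictly stationary sequence with values in a Polish space, whose common law $Q$ has no atoms. Write $\mathscr M_a^b$ for the σ-algebra generated by $Y_a,\dots,Y_b$. The coefficients of strong mixing and of absolute regularity are

$$\alpha(n)=\sup_{A,B}|P(A\cap B)-P(A)P(B)|,\qquad \beta(n)=E\sup_B|P(B\mid\mathscr M_{-\infty}^0)-P(B)|,$$

where $A\in\mathscr M_{-\infty}^0$ and $B\in\mathscr M_n^\infty$. Thus $\alpha(n)\le\beta(n)$. For a Borel set $A$ of the state space put

$$S_n(A)=\sum_{i=1}^n\{1_A(Y_i)-Q(A)\},\qquad Z_n(A)=n^{-1/2}S_n(A).$$

Let $E^p=[0,1]^p$. Call a Borel map $g$ into $E^p$ *admissible* if each of its coordinates is uniformly distributed under $Q$. The empirical process of the vectors $g(Y_i)$ and its sequential version are

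$$W_n(\mathbf t)=Z_n(\{g\le\mathbf t\}),\qquad W_n^*(\mathbf t,u)=n^{-1/2}S_{[nu]}(\{g\le\mathbf t\})\qquad(\mathbf t\in E^p,\ 0\le u\le1).$$

We regard them as random elements of the Skorokhod spaces $D^p[0,1]$ and $D^{p+1}[0,1]$ (see [1]), and write $\|\cdot\|$ for the supremum of the absolute value over $\mathbf t$.

A mixing condition on $\{Y_i\}$ is inherited by every $\{g(Y_i)\}$. So a limit theorem whose hypothesis is a mixing rate really establishes one of the following properties. Here $p\ge1$, and degenerate limits are allowed.

- $(C_0)$ For every Borel set $A$, $Z_n(A)$ converges in law to a centered normal variable.
- $(C_0^*)$ For every Borel set $A$, $n^{-1/2}S_{[n\cdot]}(A)$ converges in law to a constant multiple of Brownian motion.
- $(C_p)$ For every admissible $g$ into $E^p$, $W_n$ converges in law to a continuous centered Gaussian process.
- $(C_p^*)$ For every admissible $g$ into $E^p$, $W_n^*$ converges in law to a continuous centered Gaussian process with covariance of the form $\min(u,v)R(\mathbf s,\mathbf t)$.

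Repeating a coordinate shows that $(C_{p+1})$ implies $(C_p)$. Also $(C_1)$ implies $(C_0)$, since every Borel set $A$ agrees almost everywhere with $\{g\le Q(A)\}$ for some admissible real $g$.

Yoshihara [18] obtained $(C_p^*)$ from fourth moment bounds for the sums $S_n(A)$. For $p\ge2$ he assumed $\alpha(n)=O(n^{-3p/2-\delta})$, a condition which becomes stronger with each added dimension. Shao and Yu [15] improved his condition for $p=1$. Rio [13] then showed that $\alpha(n)=O(n^{-1-\delta})$ gives $(C_p)$ for every $p$, and Bücher [3] obtained $(C_p^*)$ under the same condition. For absolutely regular sequences, $\sum\beta(n)<\infty$ gives $(C_p)$ [12]. Dehling and Durieu [5] derive multidimensional convergence from a central limit theorem for a class of functions, but they also need a moment bound whose order depends on the dimension.

The passage to the time parameter $u$ has been studied for its own sake. Herrndorf [9] deduced the invariance principle from the central limit theorem for ϕ-mixing sequences, under mild side conditions. Giraudo and Volný [8] showed that this fails under absolute regularity. Dedecker, Kroll, Merlevède and Wendler [4] proved that $(C_p)$ and $(C_p^*)$ are equivalent when $\sum\alpha(n)<\infty$.

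The corresponding question for the space parameter does not seem to have been asked. *Can one sequence satisfy the empirical central limit theorem in dimension $p$, for all admissible maps, and violate it in dimension $p+1$?* The results of [13] and [3] suggest that the dimension enters only through the method of proof. We show that it is a real obstruction, and we find exactly when. For every rate $a(n)\downarrow0$ with $na(n)$ unbounded, the properties $(C_0),(C_1),(C_2),\dots$ are all different among sequences with $\alpha(n)\le a(n)$ (Theorem 1). If $\alpha(n)=O(1/n)$, they all coincide (Theorem 2). Quantitatively, when the variances of the $Z_n(A)$ are uniformly bounded, each dimension costs in the worst case a factor of order $\log(2+\max_{k\le n}k\,a(k))$ (Theorem 3).

## 2. Weak Convergence and the Dimension

**Theorem 1.** *Let $1\ge a(n)\downarrow0$ and $\sup_n na(n)=\infty$. For each $p\ge0$ there is a strictly stationary sequence $\{Y_i\}$, uniformly distributed on $E^{p+1}$, such that*

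(i) *$\alpha(n)\le\beta(n)\le a(n)$ for all $n\ge1$;*

(ii) *$(C_p^*)$ holds, and hence so does $(C_p)$;*

(iii) *for the empirical process of the $Y_i$ themselves, $\|W_n\|$ is not bounded in probability, so that $(C_{p+1})$ fails.*

In particular, there is no Cramér–Wold device for these empirical processes, even if all admissible nonlinear images of lower dimension are used. The next theorem shows that the condition on $a(n)$ is necessary.

**Theorem 2.** *Suppose that $\alpha(n)=O(1/n)$. Then $(C_0)$ implies $(C_p)$, and $(C_0^*)$ implies $(C_p^*)$, for every $p\ge1$.*

No moment bound and no uniformity in the set $A$ are assumed. The rate $O(1/n)$ alone does not give the central limit theorem for bounded variables [2], so the hypothesis $(C_0)$ cannot be omitted.

To measure the effect of the dimension, put

$$\sigma_n^2=\max_{k\le n}\sup_A EZ_k(A)^2,\qquad \Lambda_n=\max_{k\le n}k\alpha(k).$$

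Note that $\sigma_n\ge1/2$, because $Q$ has no atoms.

**Theorem 3.** *For each $p\ge1$ there is a constant $K_p$ with the following properties.*

(i) *For every sequence as in Section 1, every admissible $g$ into $E^p$ and every $n$,*

$$E\|W_n\|\le K_p\,\sigma_n\{1+\log(1+\Lambda_n/\sigma_n^2)\}^p.\tag{1}$$

(ii) *Let $a(n)$ be as in Theorem 1 and put $\bar\Lambda_n=\max_{k\le n}ka(k)$. There is a strictly stationary sequence, uniformly distributed on $E^p$, which satisfies $\beta(n)\le a(n)$, $\sup_n\sigma_n\le2$ and $(C_0)$, and whose empirical process satisfies*

$$P\{\|W_n\|\ge K_p^{-1}(\log\bar\Lambda_n)^p\}\ge K_p^{-1}\quad\text{for infinitely many }n.$$

So, for bounded $\sigma_n$, the largest possible order of $\|W_n\|$ is $(\log n)^p$ at the mixing rates $n^{-\gamma}$ with $0<\gamma<1$. It is $(\log\log n)^p$ at the rate $n^{-1}\log n$, and $1$ at the rate $n^{-1}$.

As a by-product, the conditions of [18], [13] and [3] can be weakened.

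**Corollary.** *If $\sum\alpha(n)<\infty$, then $(C_p^*)$ holds for every $p$. Without any assumption on the rate, $E\|W_n\|\le K_p'\{1+\sum_{k\le n}\alpha(k)\}^{1/2}$ for every admissible $g$ into $E^p$.*

For $p=1$, Rio [13, Chap. 7] has an $L^2$ bound of this kind, in terms of two-point coefficients, with an additional factor $\log n$.

## 3. Proofs

The letter $K$ stands for positive constants which may change from line to line. They depend only on the dimensions, except in Lemmas 4 and 5 and the proof of Theorem 2, where they may also depend on the sequence.

We use two classical inequalities (see [13], [17]). Real variables bounded by 1 and separated in time by at least $L$ have covariance at most $4\alpha(L)$ in absolute value. The joint characteristic function of $\nu$ blocks separated by gaps $L$ differs from the product of their characteristic functions by at most $16\nu\alpha(L)$.

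The upper bounds rest on an asymmetry: $L$ observations can raise $S_k(B)$ by nearly $L$, but can lower it by at most $LQ(B)$. Accordingly we estimate only the largest fall,

$$\Delta_n(B)=n^{-1/2}\max_{0\le j\le k\le n}\{S_j(B)-S_k(B)\}.$$

**Lemma 1.** *Let $1\le L\le n$, and let $c>0$ satisfy $c\ge LQ(B)$ and $c^2\ge nEZ_L(B)^2$. Then, for $x\ge1$,*

$$P\{n^{1/2}\Delta_n(B)>17xc\}\le4e^{-x}+8n\alpha(L)/L.$$

*Proof.* For $1\le r\le[n/L]$ put $\zeta_r=S_{rL}(B)-S_{(r-1)L}(B)$ and $\eta_r=\min(\zeta_r,c)$. Then

$$|\eta_r|\le c,\qquad \sum E\eta_r^2\le\sum E\zeta_r^2\le c^2,\qquad \sum|E\eta_r|=\sum E(\zeta_r-c)^+\le c.$$

Let $E_r$ be conditional expectation given $\mathscr M_{-\infty}^{(r-2)L}$. The covariance inequality gives

$$E|E_r\eta_r-E\eta_r|\le4c\alpha(L),\qquad E|E_r\eta_r^2-E\eta_r^2|\le4c^2\alpha(L).$$

By Markov's inequality, outside an event of probability at most $8n\alpha(L)/L$,

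$$\sum|E_r\eta_r|\le2c,\qquad\sum E_r\eta_r^2\le2c^2.\tag{2}$$

Put $d_r=(\eta_r-E_r\eta_r)/(2c)$. Since $|d_r|\le1$, we have $E_re^{\pm d_r}\le\exp(E_rd_r^2)$. Hence the expressions $\exp\sum(\pm d_r-E_rd_r^2)$, formed from partial sums over even $r$ or over odd $r$, are four positive supermartingales starting at 1. Outside an event of probability at most $4e^{-x}$, none of them exceeds $e^x$.

If (2) also holds, then $\sum E_rd_r^2\le\frac12$, and all these partial sums of the $d_r$ are at most $x+\frac12$ in absolute value. The sum of the $\zeta_r$ over any interval of indices is then at least $-2c(4x+2)-2c$. Any interval $(j,k]$ consists of complete blocks and at most two incomplete ones, each of which contributes at least $-c$. Thus $n^{1/2}\Delta_n(B)\le(8x+9)c\le17xc$. ∎

In Lemmas 2 and 3, $n$ is fixed, $\sigma=\sigma_n$ and $\lambda=1+\Lambda_n/\sigma^2$. For disjoint sets $B_i$ and $L\le n$, every signed sum of the $Z_L(B_i)$ has $L^2$ norm at most $2\sigma$. Averaging over the signs, as in [13, Chap. 1], gives

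$$\sum_iEZ_L(B_i)^2\le4\sigma^2.\tag{3}$$

**Lemma 2.** *There is a function $\omega=\omega_n$ on the Borel sets, with values in $[0,1]$, such that*

(i) *$\omega(A)+\omega(B)\le\omega(A\cup B)$ for disjoint $A,B$;*

(ii) *$Q\le16\,\omega$, and $\omega$ is continuous for the distance $Q(A\triangle B)$;*

(iii) *for finitely many disjoint sets $B_i$ with $\omega(B_i)\le\delta$,*

$$E\max_i\Delta_n(B_i)\le K\sigma\lambda\,\delta^{1/4}.$$

*Proof.* For $j\ge0$ let $L_j=2^j\lceil\sigma n^{1/2}\rceil$, so that $2^j\sigma n^{1/2}\le L_j\le2^{j+1}\sigma n^{1/2}$. Define

$$v(B)=\frac1{16}\Big\{Q(B)+\sigma^{-2}\sum_{j:\,L_j\le n}2^{-j/2}EZ_{L_j}(B)^2\Big\},\qquad \omega(B)=\sup\sum_iv(B_i),$$

where the supremum is over finite Borel partitions of $B$. By (3), $\omega\le1$. Property (i), and hence monotonicity, is immediate, as is $Q\le16\omega$. By Minkowski's inequality $v^{1/2}$, and then $\omega^{1/2}$, is subadditive on disjoint sets. Moreover $\omega\le KnQ$, because $EZ_L(B)^2\le LQ(B)$. This proves (ii).

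For (iii), sets with $\omega(B)=0$ may be ignored. Let $w=\omega(B)>0$, and let $j_0$ be the least integer with $2^{j_0}\ge w^{-2/3}$. For $j\ge j_0$ put $c=32\sigma n^{1/2}2^jw$. Then $c\ge L_jQ(B)$. If $L_j\le n$, we also have

$$nEZ_{L_j}(B)^2\le16n\sigma^22^{j/2}w\le c^2,\qquad n\alpha(L_j)/L_j\le4^{-j}\Lambda_n/\sigma^2.$$

Lemma 1 with $x=2j+1$ gives

$$P\{\Delta_n(B)>y_j\}\le8\lambda4^{-j},\qquad y_j=544\,\sigma(2j+1)2^jw.$$

This is also true if $L_j>n$, since then $n^{1/2}\Delta_n(B)\le nQ(B)\le c$. Now $y_{j_0}\le K\sigma w^{1/4}$, and

$$E\{\Delta_n(B)-y_{j_0}\}^+\le\sum_{j\ge j_0}8\lambda4^{-j}y_{j+1}\le K\sigma\lambda w^{5/4}.$$

Since $\sum_i\omega(B_i)^{5/4}\le\delta^{1/4}$ by (i), assertion (iii) follows. ∎

Given an admissible $g=(g_1,\dots,g_p)$, we identify subsets of $E^p$ with their inverse images under $g$. A *box* is a product of intervals $(s,t]$, possibly empty. The next lemma is a one-sided form of the Rademacher–Menshov decomposition.

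**Lemma 3.** *For each integer $m\ge0$ there are a family $\mathscr B_m$ of at most $(2^m+1)^{2p}$ boxes and a random variable $\rho_m\ge0$ such that*

$$E\max_{B\in\mathscr B_m}|Z_n(B)|\le K\sigma(m+1)^p,\qquad E\rho_m\le K\sigma\lambda2^{-m/5},\tag{4}$$

*and every box $B$ contains a box $B^\circ\in\mathscr B_m$ with*

$$S_k(B)\ge S_k(B^\circ)-n^{1/2}\rho_m\qquad(0\le k\le n).\tag{5}$$

*Proof.* On the $r$-th axis we construct a binary grid, starting with $(0,1]$ at level 0. An interval $(s,t]$ is split at an interior point $x$ where $\omega\{s<g_r\le x\}=\omega\{x<g_r\le t\}$. Such a point exists by Lemma 2(ii). By Lemma 2(i), the slab over an interval of level $l$ has $\omega\le2^{-l}$. The interval therefore has length at most $16\cdot2^{-l}$, and the grid points are dense.

For $\mathbf l=(l_1,\dots,l_p)$ let $\mathscr D_{\mathbf l}$ be the partition into products of grid intervals of levels $l_1,\dots,l_p$. Its members have $\omega\le2^{-|\mathbf l|}$, where $|\mathbf l|=\max l_r$. Let $\mathscr B_m$ consist of the boxes whose sides are unions of intervals of level $m$, and let $B^\circ$ be the largest of them inside $B$. Put

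$$\rho_m=2^p\sum_{|\mathbf l|>m}\ \max_{C\in\mathscr D_{\mathbf l}}\Delta_n(C).$$

Lemma 2(iii) gives $E\rho_m\le K\sigma\lambda\sum_{l>m}l^{p-1}2^{-l/4}$, which proves the second bound in (4).

An interval with grid endpoints is the disjoint union of its maximal grid subintervals, and there are at most two of these at each level. Thus, if $B$ has grid vertices, $B\setminus B^\circ$ is a finite disjoint union of at most $2^p$ members of each $\mathscr D_{\mathbf l}$ with $|\mathbf l|>m$. This gives (5). For a general box, approximate from the right those endpoints which are not grid points. The indicators converge pointwise and $B^\circ$ is eventually unchanged, so (5) persists.

Likewise, each member of $\mathscr B_m$ is a disjoint union of at most $2^p$ members of each of the $(m+1)^p$ partitions with $|\mathbf l|\le m$. By (3), $E\max_{C\in\mathscr D_{\mathbf l}}|Z_n(C)|\le2\sigma$. This proves the first bound in (4). ∎

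*Proof of Theorem 3(i).* Almost surely $W_n(\mathbf t)=Z_n((\mathbf 0,\mathbf t])$ for all $\mathbf t$, and $W_n(\mathbf 1)=0$. For $\mathbf s\le\mathbf t$,

$$(\mathbf 0,\mathbf t]\setminus(\mathbf 0,\mathbf s]\ \text{ is a disjoint union of $p$ boxes, the $r$-th of which has $r$-th side }(s_r,t_r].\tag{6}$$

Apply (5) to $(\mathbf 0,\mathbf t]$ and to the $p$ boxes which form its complement. We obtain

$$\|W_n\|\le p\Big\{\max_{B\in\mathscr B_m}|Z_n(B)|+\rho_m\Big\}.$$

The choice $m=\lceil5\log_2\lambda\rceil$ in (4) gives (1). ∎

The next two lemmas extract uniform estimates from the hypothesis of Theorem 2. The first combines Bernstein's blocking, in the spirit of [11], with the category proof of Nikodym's boundedness theorem.

**Lemma 4.** *If $\alpha(n)=O(1/n)$ and $(C_0)$ holds, then $\sup_n\sigma_n<\infty$.*

*Proof.* Fix $A$ and suppose that $V_L=EZ_L(A)^2$ is unbounded. Let $L\to\infty$ through indices at which $V=V_L=\max_{l\le L}V_l$. Then $V\to\infty$ and $V\le L$. Put

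$$l=\lceil LV^{-1/4}\rceil,\qquad\nu=\lceil LV^{-1/2}\rceil,\qquad n=\nu(L+l),\qquad s^2=\nu LV.$$

Divide $S_n(A)$ into $\nu$ blocks of length $L$ alternating with $\nu$ blocks of length $l$. We have $\nu\alpha(l)\le KV^{-1/4}\to0$. So, in finding the limit law of the sum of the blocks of either kind, we may treat those blocks as independent.

For independent short blocks, the sum has variance at most $\nu lV=o(s^2)$. For independent long blocks it has variance $s^2$, and each term is bounded by $L\le sV^{-1/4}$. By Lindeberg's theorem, $S_n(A)/s$ is asymptotically standard normal. Since $s^2/n\sim V\to\infty$, this contradicts the tightness of $Z_n(A)$.

Hence $\sup_nEZ_n(A)^2<\infty$ for each $A$. The functions $A\mapsto EZ_n(A)^2$ are continuous on the measure algebra of $Q$, which is complete. By Baire's theorem they are uniformly bounded on some ball, with center $A_0$ and radius $r$, say. The identity $Z_n(B)=Z_n(A_0\cup B)-Z_n(A_0\setminus B)$ bounds them uniformly for $Q(B)<r$. Finally, every Borel set is a disjoint union of at most $1+1/r$ such sets $B$. ∎

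To treat both parts of Theorem 2 together, let $I=\{1\}$ under $(C_0)$ and $I=[0,1]$ under $(C_0^*)$. Put

$$Z_n^I(A)=n^{-1/2}\sup_{u\in I}|S_{[nu]}(A)|,\qquad\psi_n(A)=E\min\{1,Z_n^I(A)\}.$$

**Lemma 5.** *Under either hypothesis of Theorem 2,*

$$\psi(h):=\sup\{\psi_n(A):n\ge1,\ Q(A)\le h\}\to0\qquad(h\to0).$$

*Proof.* By hypothesis $\psi_n(A)$ converges for each $A$. For disjoint $A,B$ we have $|\psi_n(A\cup B)-\psi_n(A)|\le\psi_n(B)$. Furthermore,

$$\psi_n(B)\le2n^{1/2}Q(B),\qquad\psi_n(B)\le K\omega_n(B)^{1/4}.\tag{7}$$

The first bound is trivial. For the second, note that $Z_n^I\le|Z_n|+\Delta_n$ and $E|Z_n|=2E(-Z_n)^+\le2E\Delta_n$, and use Lemmas 2 and 4.

If the lemma fails, there are $\varepsilon>0$, integers $n_k$ and sets $B_k$ with $Q(B_k)\to0$ and $\psi_{n_k}(B_k)>4\varepsilon$. By (7), $n_k\to\infty$. Pass to a subsequence with $2n_k^{1/2}\sum_{l>k}Q(B_l)<\varepsilon$, and remove from each $B_k$ all the later sets. The $B_k$ are now disjoint, and $\psi_{n_k}(B_k)>3\varepsilon$. Write $B_J=\bigcup_{k\in J}B_k$, and choose $\eta>0$ so that $\omega_n(B)<\eta$ implies $\psi_n(B)\le\varepsilon$.

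We claim that some infinite set $J$ satisfies

$$\omega_{n_k}(B_{J\setminus\{k\}})<\eta\qquad\text{for all }k\in J.\tag{8}$$

For measures this is Rosenthal's lemma [14], and Kupka's argument [10] needs only superadditivity. Indeed, suppose that there is no such $J$. Let $J_0=\{1,2,\dots\}$, and assume that $J_r$ is infinite with $\omega_{n_k}(B_{J_r})\le1-r\eta$ for all $k\in J_r$. Split $J_r$ into infinitely many infinite sets $J_{r,i}$. Each contains an index $k_i$ with $\omega_{n_{k_i}}(B_{J_{r,i}\setminus\{k_i\}})\ge\eta$. By Lemma 2(i), the set $J_{r+1}=\{k_1,k_2,\dots\}$ satisfies the assumption with $r+1$ in place of $r$. This is impossible once $r\eta>1$, and the claim follows.

Take $J'\subset J$ with both $J'$ and $J\setminus J'$ infinite. By (8), $\psi_{n_k}(B_{J'})>2\varepsilon$ for $k\in J'$, whereas $\psi_{n_k}(B_{J'})\le\varepsilon$ for $k\in J\setminus J'$. This contradicts the convergence of $\psi_n(B_{J'})$. ∎

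*Proof of Theorem 2.* Let $A_1,\dots,A_r$ be disjoint, and let $\mu$ be a subsequential limit law of the tight sequence $(Z_n(A_1),\dots,Z_n(A_r))$. For fixed $k$, use $k$ blocks of length $[n/k]-[n^{1/4}]$ separated by gaps $[n^{1/4}]$. The omitted terms are negligible. The normalized block sums are tight, identically distributed and asymptotically independent. So $\mu$ is a $k$-th convolution power for every $k$, that is, it is infinitely divisible.

The marginals of $\mu$ are centered normal, so its Lévy measure vanishes and it is centered Gaussian. Its covariances are determined by the limit laws of the $Z_n(A_i)$ and $Z_n(A_i\cup A_j)$. By additivity, the $Z_n(A)$ for any finitely many Borel sets converge jointly to a centered Gaussian vector.

Under $(C_0^*)$, the corresponding partial sum processes are tight with continuous limits, and their increments over disjoint time intervals are asymptotically independent. They therefore converge jointly to a multidimensional Brownian motion. In both cases the joint limit law is *symmetric*.

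It remains to bound the oscillation in $\mathbf t$. Let $h$ be the reciprocal of an integer, and put

$$G_n=\sup\{W_n^*(\mathbf s,u)-W_n^*(\mathbf t,u):\ u\in I,\ \mathbf s\le\mathbf t\le\mathbf s+h\mathbf 1\}.$$

By (5) and (6),

$$0\le G_n\le p\rho_m+p\max\{Z_n^I(B):B\in\mathscr B_m,\ Q(B)\le h\}.$$

By (4) and Lemma 4, for every $m$,

$$\gamma(h):=\sup_nE\min(1,G_n)\le K2^{-m/5}+p(2^m+1)^{2p}\psi(h).$$

Lemma 5 now shows that $\gamma(h)\to0$ as $h\to0$.

This controls the falls of the process, and symmetry will control its rises. Cover $E^p$ by the $h^{-p}$ closed cubes $[\mathbf t',\mathbf t'']$ of the regular grid of mesh $h$, and put

$$H_n=\max_{[\mathbf t',\mathbf t'']}\ \sup_{u\in I}\{W_n^*(\mathbf t'',u)-W_n^*(\mathbf t',u)\}^+.$$

Only finitely many sets are involved. So $H_n$ has the same limit law as the corresponding functional of $-W_n^*$, and that functional is at most $G_n$. Hence $\limsup_nE\min(1,H_n)\le\gamma(h)$. For $\mathbf t\in[\mathbf t',\mathbf t'']$ and $u\in I$,

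$$-G_n\le W_n^*(\mathbf t,u)-W_n^*(\mathbf t',u)\le G_n+H_n.$$

Thus the modulus of continuity in $\mathbf t$ at distance $h$ is at most $4G_n+2H_n$, uniformly in $u\in I$. At the grid points the processes converge jointly to limits which are continuous in $u$. The usual criterion in terms of the modulus of continuity gives $(C_p)$ or $(C_p^*)$, respectively. ∎

*Proof of the Corollary.* Summability implies $n\alpha(n)\to0$. It also implies $(C_0^*)$, by the invariance principle for bounded stationary sequences with $\sum\alpha(n)<\infty$ ([7]; [13, Chap. 4]). So Theorem 2 applies. Next, the right side of (1) is at most $K(\sigma_n^2+\Lambda_n)^{1/2}$, while $\sigma_n^2\le\frac14+2\sum_{k\le n}\alpha(k)$ and $\Lambda_n\le\sum_{k\le n}\alpha(k)$. ∎

We turn to the examples. As in [8], we superpose rare long runs on widely separated scales. During a run, the density of the observations is perturbed by a randomly translated product of conjugate Dirichlet kernels. Such a kernel is a bounded convolution operator on $L^2$, but its primitive is logarithmically large. This is the familiar mechanism behind the sharpness of the Rademacher–Menshov inequality.

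*The construction.* Fix $d\ge1$, and let $a(n)$ be as in Theorem 1. There are arbitrarily large $m$ with $\bar\Lambda_{m^2}\le\bar\Lambda_m^3$. Otherwise, for some $m$ and all $r$, we should have $2^{3^r}\le\bar\Lambda_{m^{2^r}}\le m^{2^r}$. For such a large $m$, take $j\le m$ with $ja(j)=\bar\Lambda_m$. Then $L=[j/2]$ satisfies $La(2L)\ge\bar\Lambda_m/3$.

We can therefore choose integers $L_k$, $k\ge1$, for which $b_k=L_ka(2L_k)$ grows as fast as we wish and

$$\bar\Lambda_{L_k^2}\le(3b_k)^3.\tag{9}$$

Put $N_0=3$ and $N_k=[b_k^{1/(4d)}]$. We require $N_k\ge N_{k-1}^2$ and $b_k^{1/2}\ge2^{3k+2}$. In particular $\log N_k\ge2^k$. Given numbers $0<\varepsilon_k\le1$, define

$$\theta_k=2^{-k-2}\frac{a(2L_k)}{L_k},\qquad\delta_k=\frac{\varepsilon_k}{L_k\theta_k^{1/2}},\qquad\varphi_k(\mathbf x)=\prod_{r=1}^d\ \sum_{N_{k-1}<m\le N_k}\sin2\pi mx_r.$$

These choices give

$$L_k\theta_k\le2^{-k-2},\qquad\theta_k^{-1}\le L_k^2,\qquad\delta_k|\varphi_k|\le\delta_kN_k^d\le2^{-k}.\tag{10}$$

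For $k\ge1$ and all integers $j$, take the following independent variables: Bernoulli variables $\xi_{kj}$ with mean $\theta_k$, symmetric signs $s_{kj}$, and points $\mathbf U_{kj}$ and $\mathbf V_j$ uniform on $E^d$. Put

$$\kappa_{kj}=\xi_{kj}\prod_{j-L_k<i<j}(1-\xi_{ki}).$$

If $\kappa_{kj}=1$, call $[j,j+L_k)$ a *run of type $k$*. Runs of the same type are disjoint. So, by (10),

$$f_i(\mathbf x)=1+\sum_k\delta_k\sum_{i-L_k<j\le i}\kappa_{kj}s_{kj}\varphi_k(\mathbf x-\mathbf U_{kj})$$

is a continuous probability density on $E^d$. Fix a Borel map $\Psi$ such that $\Psi(f,\mathbf V_0)$ has density $f$ for each continuous density $f$, and set $Y_i=\Psi(f_i,\mathbf V_i)$. This sequence is strictly stationary, and its law $Q$ is uniform because the signs are symmetric.

Let $Y_i^{(q)}$ be defined in the same way using only the types $k\le q$. A superscript $(q)$ will refer to this sequence. It is stationary, uniformly distributed and $m$-dependent for some $m$, so by the Corollary it satisfies every $(C_p^*)$. Moreover $Y_i^{(q)}=Y_i$ unless $i$ lies in a run of type greater than $q$.

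**Lemma 6.** *The sequence $\{Y_i\}$ has the following properties.*

(i) *$\beta(n)\le a(n)$ for all $n\ge1$.*

(ii) *$\sigma_n^2\le5/4$, and $(C_0)$ holds.*

(iii) *If $p\ge0$ and $\sum\varepsilon_k(\log N_k)^p<\infty$, then $(C_p^*)$ holds.*

(iv) *If $\varepsilon_k(\log N_k)^d\to\infty$, $g$ is the identity and $n_k=[1/\theta_k]$, then for all large $k$*

$$P\{\|W_{n_k}\|\ge K^{-1}\varepsilon_k(\log N_k)^d\}\ge K^{-1}.$$

*Proof.* (i) Replace all the basic variables with time index $j\le0$ by independent copies. This produces a copy $\{Y_i'\}$ of the sequence which is independent of $\mathscr M_{-\infty}^0$. We have $Y_i'=Y_i$ for all $i\ge n$, unless $\xi_{kj}$ or its replacement equals 1 for some $k$ and some $j$ with $n-2L_k<j\le0$. Hence

$$\beta(n)\le\sum_{k:\,2L_k>n}4L_k\theta_k=\sum_{k:\,2L_k>n}2^{-k}a(2L_k)\le a(n).$$

(ii) Let $\mathscr L$ be generated by all the $\xi_{kj}$, $s_{kj}$ and $\mathbf U_{kj}$. Given $\mathscr L$, the $Y_i$ are independent with densities $f_i$. Write

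$$S_l(A)=M_l(A)+\sum_kT_{kl}(A),\tag{11}$$

where

$$M_l(A)=\sum_{i=1}^l\Big\{1_A(Y_i)-\int_Af_i\Big\},\qquad T_{kl}(A)=\int_A\Theta_{kl},$$

$$\Theta_{kl}(\mathbf x)=\delta_k\sum_j\kappa_{kj}w_{kj}(l)s_{kj}\varphi_k(\mathbf x-\mathbf U_{kj}),$$

and $w_{kj}(l)$ is the number of integers in $[j,j+L_k)\cap[1,l]$. Since $\sum_jw_{kj}(n)=nL_k$ and $w_{kj}(n)\le L_k$,

$$\delta_k^2\sum_jw_{kj}(n)^2E\kappa_{kj}\le n\varepsilon_k^2.\tag{12}$$

The Fourier coefficients of $\varphi_k$ have modulus at most 1, and their supports $\Gamma_k$ are disjoint. Put $e_k(A)=\sum_{\mathbf m\in\Gamma_k}|\hat 1_A(\mathbf m)|^2$. The independence of the signs, Parseval's identity and (12) give

$$ET_{kn}(A)^2\le n\varepsilon_k^2e_k(A),\qquad\sum_ke_k(A)\le Q(A).\tag{13}$$

The terms on the right of (11) are orthogonal, and $EM_n(A)^2\le n/4$. Hence $\sigma_n^2\le5/4$.

For independent vectors $\mathbf X_1,\dots,\mathbf X_N$ in $E^p$, not necessarily identically distributed,

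$$E\max_{l\le N}\sup_{\mathbf t}\Big|\sum_{i\le l}\big(1\{\mathbf X_i\le\mathbf t\}-P\{\mathbf X_i\le\mathbf t\}\big)\Big|\le KN^{1/2}.$$

This is the standard consequence of symmetrization, Lévy's inequality and the entropy bound for Vapnik–Chervonenkis classes [16]. Apply it given $\mathscr L$, first to all times $i\le n$, and then, for both $Y_i$ and $Y_i^{(q)}$, to the times covered by runs of type greater than $q$. By (10), the expected number of the latter is at most $n2^{-q}$. We get

$$E\|M_n\|\le Kn^{1/2},\qquad E\max_{l\le n}\|M_l-M_l^{(q)}\|\le K(n2^{-q})^{1/2}.\tag{14}$$

Here the norm is the supremum over the sets $\{g\le\mathbf t\}$, for any admissible $g$ into $E^p$. For $p=0$ we let it mean the absolute value at one fixed Borel set, and (14) remains true.

We use the following approximation theorem [6]. Let $X_n$, $X_n^{(q)}$ be random elements of a complete separable metric space. Suppose that $X_n^{(q)}\to X^{(q)}$ in law for each $q$, and that the distance from $X_n$ to $X_n^{(q)}$ tends to 0 in probability as $q\to\infty$, uniformly in $n$. Then $X_n$ and $X^{(q)}$ converge in law to a common limit.

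By (11), (13) and (14),

$$\sup_nE|Z_n(A)-Z_n^{(q)}(A)|\le K2^{-q/2}+\Big\{\sum_{k>q}e_k(A)\Big\}^{1/2}\to0.$$

Limits of centered normal laws are centered normal, so $(C_0)$ holds.

(iii) We first show that

$$E\|T_{kn}\|\le Kn^{1/2}\varepsilon_k(\log N_k)^p.\tag{15}$$

For $p=0$ this is contained in (13). Let $p\ge1$, and use the ordinary dyadic grid of mesh $2^{-m}$ in $E^p$, with $m=\lceil2d\log_2N_k\rceil$. For $\mathbf t$ on this grid, $(\mathbf 0,\mathbf t]$ is a disjoint union of at most one box from each of $(m+1)^p$ dyadic partitions. By (13), the maximum of $|T_{kn}|$ over one partition has mean at most $n^{1/2}\varepsilon_k$.

Rounding a general $\mathbf t$ down to the grid changes $\{g\le\mathbf t\}$ by a set of measure at most $p2^{-m}$. By the Schwarz inequality it changes $T_{kn}$ by at most $(p2^{-m}\int\Theta_{kn}^2)^{1/2}$. Since $E\int\Theta_{kn}^2\le n\varepsilon_k^2N_k^{2d}$ by (12), we obtain (15).

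Given the $\xi_{kj}$, $T_{kn}$ is a sum of independent symmetric terms, one for each run of type $k$. These runs are disjoint, so each $T_{kl}$ with $l\le n$ is a convex combination of two consecutive partial sums. Lévy's inequality gives $E\max_{l\le n}\|T_{kl}\|\le2E\|T_{kn}\|$. With (14) and (15), this yields

$$\sup_nE\sup_u\|W_n^*(\cdot,u)-W_n^{*(q)}(\cdot,u)\|\le K2^{-q/2}+K\sum_{k>q}\varepsilon_k(\log N_k)^p\to0,$$

where for $p=0$ we read $W_n^*$ as the partial sum process of the fixed set.

Apply the approximation theorem in $D^{p+1}[0,1]$, whose usual complete metric is dominated by the uniform one. The continuous functions form a closed subset. Centered Gaussian laws on it, with covariance of the form $\min(u,v)R(\mathbf s,\mathbf t)$, are preserved under weak limits. This proves $(C_p^*)$.

(iv) Let $n=n_k$. By (10), $\frac12\le n\theta_k\le1$ and $L_k\le n/4$. Let $\Omega_k$ be the event that exactly one of the $\xi_{kj}$ with $-L_k<j\le n$ equals 1, and that its index lies in $[1,n-L_k]$. Then

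$$P(\Omega_k)=(n-L_k)\theta_k(1-\theta_k)^{n+L_k-1}\ge K^{-1}.$$

On $\Omega_k$ exactly one run of type $k$ meets $[1,n]$, and it lies inside that interval. Let $\mathbf U=(U_1,\dots,U_d)$ be its translation, and put

$$\Phi_k(x)=\sum_{N_{k-1}<m\le N_k}\frac{\cos2\pi mx}{2\pi m}.$$

Then, on $\Omega_k$,

$$\|T_{kn}\|=\delta_kL_k\prod_{r=1}^d\ \sup_{0\le t\le1}|\Phi_k(t-U_r)-\Phi_k(-U_r)|.$$

The function $\Phi_k$ has period 1 and mean zero, so it vanishes somewhere. Each supremum is therefore at least $\Phi_k(0)/2$, and $\Phi_k(0)\ge K^{-1}\log N_k$ because $N_{k-1}\le N_k^{1/2}$. Also $\delta_kL_k=\varepsilon_k\theta_k^{-1/2}\ge\varepsilon_kn^{1/2}$. Thus

$$\|T_{kn}\|\ge K^{-1}n^{1/2}\varepsilon_k(\log N_k)^d\quad\text{on }\Omega_k.\tag{16}$$

Let $T'=\sum_{j\ne k}T_{jn}$. Reversing all signs of type $k$ preserves the probability law, the event $\Omega_k$ and $T'$, and it changes $T_{kn}$ to $-T_{kn}$. One of $\|T'\pm T_{kn}\|$ is at least $\|T_{kn}\|$. So the lower bound in (16) holds for $\|T'+T_{kn}\|$ with probability at least $P(\Omega_k)/2$. By (14), the remaining term $M_n$ in (11) is negligible in probability compared with this bound. This proves (iv). ∎

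*Proof of Theorem 1.* Take $d=p+1$ and $\varepsilon_k=(\log N_k)^{-p-1/2}$. Then

$$\sum_k\varepsilon_k(\log N_k)^p\le\sum_k2^{-k/2}<\infty,\qquad\varepsilon_k(\log N_k)^d=(\log N_k)^{1/2}\to\infty.$$

The three assertions follow from Lemma 6(i), (iii) and (iv). ∎

*Proof of Theorem 3(ii).* Take $d=p$ and $\varepsilon_k=1$. By (10), $n_k\to\infty$ and $n_k\le L_k^2$. So (9) gives $\log\bar\Lambda_{n_k}\le3\log(3b_k)\le K\log N_k$. The assertion follows from Lemma 6(i), (ii) and (iv). ∎
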